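# The Resolution Limit of Grid-Restrained Direct Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for grid-based direct search refine the grid indefinitely. We study what can be achieved on a fixed grid when the cost function is convex and has a minimizer within a known distance $R$. On a uniform grid of spacing $h$ in $\mathbb R^n$, with $R\ge n^{3/2}h$, the radius that $N$ evaluations can resolve is of order $nh/\sqrt{\ln N}$. This holds for all $N$ between a polynomial in $n\ln(R/h)$ and $e^n$. It leads to the optimal worst-case error, up to absolute constants, for Lipschitz, smooth, and smooth strongly convex functions. The upper bounds are randomized and use only the ordering of function values, while the lower bounds hold for all randomized algorithms that see exact values. On a grid with arbitrary spacings the role of $nh$ is taken by the sum of the spacings. We prove this for Lipschitz functions up to logarithmic factors, using function values and a quasi-polynomial number of evaluations.

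**Keywords:** direct search, grid, convex minimization, comparisons, oracle complexity

## 1. Introduction

We consider the minimization of a convex cost function (CF) $f:\mathbb R^n\to\mathbb R$, $n\ge2$, that can be evaluated only on the grid

$$\mathcal G(\Delta)=\{x:\ x_i\in\Delta_i\mathbb Z,\ i=1,\dots,n\},\qquad \Delta_i>0. \tag{1.1}$$

The CF has a minimizer $x^*$ with $\|x^*\|\le R$. An algorithm may be adaptive and randomized, and it knows $n$, $\Delta$, $R$, and the class to which $f$ belongs. It *attains error* $\varepsilon$ if, for every $f$ in the class, with probability at least $2/3$ it evaluates a point with $f(x)-f(x^*)\le\varepsilon$. Let $\varepsilon(N)$ be the infimum of the errors attainable with $N$ evaluations.

Bűrmen, Puhan, and Tuma [6] obtained a convergent variant of the Nelder-Mead algorithm [14] by rounding its trial points to such a grid. They call this grid restrainment. Its purpose is to replace sufficient descent, so that only the ordering of CF values is needed. Their theorem, like those of Torczon [21] and of Coope and Price [7], requires the grid to become arbitrarily fine. Their implementation, however, has to bound $\Delta$ from below because of finite precision. Granular and integer variables impose the same restriction [2, 11].

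Two lengths appear in the analysis of [6]. Rounding moves a point by at most $\|\Delta\|/2$. Polling steps are kept longer than $n^{1/2}\|\Delta\|/2$, so that a rounded positive basis still spans positively. On a uniform grid, where all $\Delta_i=h$, these lengths are of order $\sqrt n\,h$ and $nh$. Some grid point lies within the first length of $x^*$, so one might suspect that the second is an artifact of polling.

We show that it is not. Up to a logarithmic factor, $nh$ is the smallest radius that any algorithm can resolve with polynomially many evaluations. The ordering of CF values suffices to reach it. Table 1 gives the precise result (Corollary 5.3).

*Table 1.* Optimal error on a uniform grid, for $R\ge n^{3/2}h$ and $(n\ln(R/h))^C\le N\le e^n$.

| Class of convex CFs | $\varepsilon(N)$, up to absolute constants |
|---|---|
| $G$-Lipschitz | $G\,nh/\sqrt{\ln N}$ |
| $L$-Lipschitz gradient | $L\,n^2h^2/\ln N$ |
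| $L$-Lipschitz gradient, $(L/\kappa)$-strongly convex | $L\,nh^2\min(\kappa,\ n/\ln N)$ |

The grids of [6] have unequal spacings. For these we show that the relevant length is $\|\Delta\|_1=\sum_i\Delta_i$, which can be far below $n^{1/2}\|\Delta\|$. For Lipschitz CFs with $R\ge\sqrt n\|\Delta\|_1$ and a suitable quasi-polynomial budget, the optimal error is $G\|\Delta\|_1$ up to logarithmic factors (Corollary 5.4). The budget is polynomial if $\Delta$ has boundedly many distinct components. This algorithm uses CF values and not only their ordering.

When every point may be evaluated, convex minimization from values has polynomial complexity [15]. Recent work treats lower bounds [10] and comparisons [18] in that setting. Larson et al. [11] certify the exact minimum on a grid, but may enumerate all its points.

The closest upper bound known to us is that of Belloni et al. [3], who minimize a function within $\varepsilon/n$ of a convex one to accuracy $\varepsilon$ in polynomial time. Combined with rounding, it gives error $O(Gn^{3/2}h)$ for Lipschitz CFs. Combined with interpolation, it gives $O(Ln^2h^2)$ for smooth CFs. Both require values. The closest lower bound is that of Risteski and Li [16], who hide a narrow cone behind adversarial evaluation errors. We also hide a cone, but our evaluations are exact.

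Our algorithm borrows several ideas. These are the sampling of successive sublevel sets [4], simulated tempering [12], and shape updates from the best samples [17]. Randomized rounding was used by Kannan and Vempala [9] to sample lattice points in polytopes that contain a large ball. Nested free energies at different temperatures, used in Section 4, are familiar in statistical physics [1].

The second section examines the effect of randomized restrainment on convex bodies. The third introduces the algorithm and analyses it on uniform grids. The fourth treats unequal spacings. The fifth proves the lower bounds and combines the results.

**Notation.** $B$ is the closed Euclidean unit ball. For a unit vector $u$, $\operatorname{wid}_K(u)$ is the width of $K$ in direction $u$. We write $K\ominus A=\{x:x+A\subseteq K\}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Standard facts on convex bodies can be found in [19], and the Hoeffding and Gaussian concentration inequalities in [5].

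## 2. Convex bodies, grids, and randomized restrainment

In this section the grid is $\mathbb Z^d$. We fix

$$r\ge60\sqrt d,\qquad \lambda=1+8d/r,\qquad \delta=1/(8d^2),\qquad M\ge e^{7\lambda^2}. \tag{2.1}$$

A convex body is *fat* if it contains a ball of radius $r$.

If a convex body $K$ contains a ball of radius $\rho$, then $K+sB$ lies in a translate of $(1+s/\rho)K$. Hence

$$\operatorname{vol}(K+sB)\le e^{ds/\rho}\operatorname{vol}K. \tag{2.2}$$

Each section of $K$ orthogonal to $u$ is the base of a double cone in $K$ of height $\operatorname{wid}_K(u)$. A slab $\Sigma$ with normal $u$ and half-width $a$ therefore satisfies

$$\operatorname{vol}(K\cap\Sigma)\le 2ad\operatorname{vol}K/\operatorname{wid}_K(u). \tag{2.3}$$

Applying this to the slabs that enclose a convex body $K'\subseteq K$ gives

$$K-K\subseteq d\,\frac{\operatorname{vol}K}{\operatorname{vol}K'}\,(K'-K'). \tag{2.4}$$

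Let $\mathcal R(x)$ be the grid point nearest to $x$, and let $U$ be uniform on $[-\frac12,\frac12]^d$. The *randomized restrainment* of $x$ is $Z_x=\mathcal R(x+U)$. It has mean $x$ and independent coordinates, each confined to an interval of length 1. Its law is $\mathbb P(Z_x=z)=\tau(x-z)$, where $\tau(x)=\prod_i(1-|x_i|)_+$ has integral 1.

Let $\zeta$ be a nonnegative random variable with $\mathbb P(\zeta\ge s)=e^{-2s^2}$. Note that $\mathbb Ee^{\zeta^2}=2$.

**Lemma 2.1.** *Every compact convex $K$ satisfies $|K\cap\mathbb Z^d|\le\mathbb E\operatorname{vol}(K+\zeta B)$. If $K$ is fat and $\Sigma$ is a slab with normal $u$ and half-width $a$, then*

$$|K\cap\mathbb Z^d|\le2e^{\lambda^2}\operatorname{vol}K,\qquad |K\cap\Sigma\cap\mathbb Z^d|\le 2e^{\lambda^2}\operatorname{vol}K\cdot\frac{2d(a+\sqrt d)}{\operatorname{wid}_K(u)} .$$

**Proof:** Every set $S$ of grid points satisfies $|S|=\int\mathbb P(Z_x\in S)\,dx$. Hoeffding's inequality, in the direction from $x$ to its projection on $K$, gives

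$$\mathbb P(Z_x\in K)\le e^{-2\operatorname{dist}(x,K)^2}=\mathbb P(x\in K+\zeta B).$$

Integration proves the first claim. The second follows from (2.2) and $d\zeta/r\le\lambda^2+\zeta^2$. Since $\|Z_x-x\|\le\sqrt d$, for the third we may restrict $x$ to the concentric slab of half-width $a+\sqrt d$ and apply (2.3) to $K+\zeta B$. □

Next we find a large convex set all of whose points tend to be rounded into $K$. Let $\gamma$ be a centred Gaussian vector with covariance $\frac\pi2I$. For fat $K$ define

$$K^\circ=\{x:\ \mathbb E\operatorname{dist}(x+\gamma,\ K\ominus12\lambda B)\le6\lambda\},\qquad \mathcal C(K)=K^\circ\ominus\delta(K-K).$$

Both sets are convex, and $K^\circ$ increases with $K$. Jensen's inequality gives $\mathcal C(K)\subseteq K^\circ\subseteq K$.

**Lemma 2.2.** *Let $K$ be fat. Then $\mathbb P(Z_x\in K)\ge\frac12$ for every $x\in K^\circ$, and $\operatorname{vol}\mathcal C(K)\ge\operatorname{vol}K/M$.*

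**Proof:** The coordinates of $Z_x-x$ are independent, centred, and lie in $[-1,1]$. Replacing them by random signs cannot decrease the expectation of a convex function. Neither can replacing the signs by $\gamma$, since $\mathbb E[\gamma_i\mid\operatorname{sign}\gamma_i]=\operatorname{sign}\gamma_i$. Thus $\mathbb E\operatorname{dist}(Z_x,K\ominus12\lambda B)\le6\lambda$ on $K^\circ$, and Markov's inequality proves the first claim.

Let $a+rB\subseteq K$, and let $g$ be the centroid of $K$, so that $K-K\subseteq(d+1)(K-g)$. By (2.1), $\alpha=12\lambda/r\le\frac14$ and $\beta=(d+1)\delta\le\frac1{4d}$. The body

$$P=(1-\alpha-\beta)K+\alpha a+\beta g$$

satisfies $P+12\lambda B+\delta(K-K)\subseteq K$. It contains a ball of radius $r/2$, and

$$\operatorname{vol}P\ge e^{-2d(\alpha+\beta)}\operatorname{vol}K\ge e^{-3\lambda^2-1/2}\operatorname{vol}K.$$

Put $\phi(x)=\operatorname{dist}(x,P)$ and $\bar\phi(x)=\mathbb E\phi(x+\gamma)\ge\phi(x)$. The set $A=\{\bar\phi\le6\lambda\}$ lies in $\mathcal C(K)$. Gaussian concentration gives $\mathbb Ee^{-\lambda\phi(x+\gamma)}\le e^{\lambda^2-\lambda\bar\phi(x)}$. Outside $A$ we have $\lambda\bar\phi\ge3\lambda^2+\lambda\phi/2$. Integrating over $x$,

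$$e^{-\lambda^2}\operatorname{vol}P\le\int e^{-\lambda\bar\phi}\le\operatorname{vol}A+e^{-3\lambda^2}\int e^{-\lambda\phi/2}.$$

By (2.2), $\operatorname{vol}(P+sB)\le e^{\lambda s/4}\operatorname{vol}P$, so the last integral is at most $2\operatorname{vol}P$. Hence $\operatorname{vol}A\ge\frac12e^{-\lambda^2}\operatorname{vol}P\ge\operatorname{vol}K/M$. □

Let $\pi_K$ be the law obtained by drawing $x$ uniformly from $\mathcal C(K)$ and then drawing $Z_x$ conditioned on $Z_x\in K$. By Lemma 2.2,

$$\pi_K(z)\le2M/\operatorname{vol}K. \tag{2.5}$$

For a convex body $D=-D$, let $q_D(z,\cdot)$ be the law of $\mathcal R(z+\xi+U_1+U_2+U_3)$. Here $\xi$ is uniform in $D$, the $U_i$ are copies of $U$, and all are independent. This kernel is symmetric, because

$$q_D(z,z')=\frac1{\operatorname{vol}D}\iint_{y-x\in D}\tau(x-z)\,\tau(y-z')\,dx\,dy .$$

**Lemma 2.3.** *Let $K'\subseteq K$ be fat. Suppose that $D\subseteq\delta(K'-K')$ and $K-K\subseteq\frac k{2d}D$ for an integer $k$. Then every function $g$ on $K\cap\mathbb Z^d$ satisfies*

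$$\big(\pi_K(g)-\pi_{K'}(g)\big)^2\le\frac{32k^2M}{\operatorname{vol}K'}\sum_{z,z'\in K\cap\mathbb Z^d}q_D(z,z')\big(g(z)-g(z')\big)^2 .$$

**Proof:** We use McCann's theorem [13]. If two compactly supported probability densities are at most $\rho$, they have a coupling $(X_0,X_1)$ for which every $X_t=(1-t)X_0+tX_1$, $0\le t\le1$, has density at most $\rho$. Apply it to the uniform laws on $\mathcal C(K)$ and $\mathcal C(K')$, with $\rho=M/\operatorname{vol}K'$.

Define $Y_{2i}=X_{i/k}$ for $0\le i\le k$ and $Y_{2i+1}=X_{i/k}+\xi_i$ for $0\le i<k$. The $\xi_i$ are independent and uniform in $(1-\frac1{2d})D$. Both $X_0+D$ and $X_1+D$ lie in the convex set $K^\circ$, so all $Y_l$ do.

Consecutive points differ by an element of $D$. The even-numbered one has density at most $\rho$. Given $(X_0,X_1)$, the odd-numbered one has density at most $2/\operatorname{vol}D$. Their joint density is therefore at most $2\rho/\operatorname{vol}D$.

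Restrain the points independently to obtain $z_0,\dots,z_{2k}$, conditioning the last to fall in $K'$ and the others to fall in $K$. Each conditioning at most doubles probabilities, so

$$\mathbb P(z_l=z,\ z_{l+1}=z')\le8\rho\,q_D(z,z').$$

The laws of $z_0$ and $z_{2k}$ are $\pi_K$ and $\pi_{K'}$. Bound each of the $2k$ terms $\mathbb E|g(z_l)-g(z_{l+1})|$ by the Cauchy-Schwarz inequality and add. □

## 3. The grid-restrained level search algorithm

For later use we allow inexact evaluations. Let $b$ be a positive integer and let $W=[-b-\frac12,b+\frac12]^d$ contain a ball $x^*+rB$. Let $\psi:\mathbb R^d\to\mathbb R$ be convex. The algorithm evaluates a fixed function $\varphi$ on $W\cap\mathbb Z^d$ with $|\varphi-\psi|\le\eta$. Fix any level

$$t^*\ge\max_{x^*+rB}\psi+\eta\,(1+2d/\lambda^2), \tag{3.1}$$

and put

$$K(t)=\{x\in W:\psi(x)\le t-\eta\},\qquad S(t)=\{z\in W\cap\mathbb Z^d:\varphi(z)\le t\}.$$

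For $t\ge t^*$ the body $K(t)$ is fat, and convexity together with (3.1) gives

$$K(t)\cap\mathbb Z^d\subseteq S(t)\subseteq x^*+(1+\lambda^2/d)\big(K(t)-x^*\big). \tag{3.2}$$

The dilation factor is less than 3, and it multiplies volume by at most $e^{\lambda^2}$. Lemma 2.1 therefore yields, for $t\ge t^*$,

$$|S(t)|\le M\operatorname{vol}K(t),\qquad |S(t)\cap\Sigma|\le M\operatorname{vol}K(t)\,\frac{2d(a+\sqrt d)}{\operatorname{wid}_{K(t)}(u)}. \tag{3.3}$$

Let $J=1+\lceil\ln\operatorname{vol}W\rceil$, which exceeds $d$. From now on $M$ is an integer with $M\ge\max(J,e^{7\lambda^2})$, so $M>1000$. Put

$$p=M^{-7},\qquad Q=M^{18},\qquad \omega_j=\frac{M^{3j+2}p}{\operatorname{vol}W},\qquad v_j=\frac p{2\omega_j}.$$

The algorithm constructs levels $\infty=t_0\ge t_1\ge\cdots$ and ellipsoids $E_0,E_1,\dots$ centred at the origin. Write $S_i=S(t_i)$, $K_i=K(t_i)$, and $D_i=M^{-9}E_i$. In phase $j$ it runs a random walk whose states are a source $o$ and the pairs $(i,z)$ with $0\le i\le j$ and $z\in S_i$.

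**Algorithm 1.** One step of the walk in phase $j$. The walk stays in place unless it makes one of the following mutually exclusive moves.

1. From $o$, with probability $M^2p/8$, move to $(0,z)$ with $z$ uniform in $S_0$.
2. From $(i,z)$:
   - (a) With probability $1/8$ draw $z'$ from $q_{D_i}(z,\cdot)$, and move to $(i,z')$ if $z'\in S_i$.
   - (b) With probability $1/8$ move to $(i+1,z)$, provided $i<j$ and $z\in S_{i+1}$.
   - (c) If $i>0$, move to $(i-1,z)$ with probability $1/(8M^3)$. If $i=0$, move to $o$ with probability $1/8$.

**Algorithm 2.** Level search. Set $E_0=(2b+1)B$. For $j=0,\dots,J-1$:

1. Run $Q$ independent walks of $M^{51}$ steps from $o$. Collect, with multiplicity, the points $z$ of the final states of the form $(j,z)$. Stop if there are fewer than $pQ$.
2. Let $\mathcal L_j$ list the $pQ$ best of these points. Let $a$ be the worst point in $\mathcal L_j$, and set $t_{j+1}=\varphi(a)$.
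3. Set $E_{j+1}=A^{1/2}B$, where $A=I+\frac1{pQ}\sum_{z\in\mathcal L_j}(z-a)(z-a)^T$.

At most $JQM^{51}\le M^{70}$ evaluations are made, and only their ordering is used. The walk need not mix, since it may reach grid points that are poorly connected to the rest. We shall only need that no point receives too much probability and that large convex sets receive enough. Restarting from $o$ keeps errors from accumulating over the phases.

The walk is reversible with respect to the weights $\omega(o)=1$ and $\omega(i,z)=\omega_i$. Let $g(x)$ be the probability of being at $o$ after $M^{51}$ steps from state $x$. By reversibility, a walk from $o$ ends at $(j,z)$ with probability

$$\nu_j(z)=\omega_j\,g(j,z)\le\omega_j. \tag{3.4}$$

Call index $i$ *regular* if $t_i>t^*$ and

$$\tfrac12M^2p\le\omega_i\operatorname{vol}K_i\le8M^4p,\qquad M^{-8}(K_i-K_i)\subseteq E_i\subseteq4(K_i-K_i). \tag{3.5}$$

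Index 0 is regular.

**Lemma 3.1.** *Suppose that $0,\dots,j$ are regular, $j<J$. If $t^*\le t\le t_j$ and $\omega_j\operatorname{vol}K(t)\ge8Mp$, then $\nu_j(S(t))\ge2p$.*

**Proof:** Let $\mathsf P$ be the transition operator. It is self-adjoint in $\ell^2(\omega)$, and its spectrum lies in $[0,1]$ because the walk stays in place with probability at least $\frac12$. Since $g=\mathsf P^{M^{51}}\mathbf 1_o$ and $\mathbf 1_o$ has norm 1, the energy

$$\mathcal E=\sum_{\{x,y\}}\omega(x)\mathsf P(x,y)\big(g(x)-g(y)\big)^2=\langle g,(I-\mathsf P)g\rangle$$

is at most $1/(2M^{51})$. Also, by reversibility, (3.3), and (3.5),

$$g(o)\ge1-\sum_{i\le j}\omega_i|S_i|\ge1-8JM^5p\ge\tfrac34 .$$

Put $g_i=g(i,\cdot)$, $K_i'=K_{i+1}$ for $i<j$, and $K_j'=K(t)$. In every case $\omega_i\operatorname{vol}K_i'\ge p/(2M)$. Consider the sequence

$$g(o),\ \ \pi_{K_0}(g_0),\ \ \pi_{K_0'}(g_0),\ \ \pi_{K_1}(g_1),\ \ \pi_{K_1'}(g_1),\ \dots,\ \pi_{K_j}(g_j),\ \ \pi_{K_j'}(g_j).$$

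We bound its $2j+2$ differences.

An edge between $(i,z)$ and $(i+1,z)$ has weight $\omega_i/8$ in $\mathcal E$. By (2.5) and the Cauchy-Schwarz inequality,

$$\big(\pi_{K_{i+1}}(g_i)-\pi_{K_{i+1}}(g_{i+1})\big)^2\le\frac{16M\mathcal E}{\omega_i\operatorname{vol}K_{i+1}}\le32M^9\mathcal E .$$

The edges at $o$ give the same bound for the first difference.

For the remaining differences, note that $\operatorname{vol}K_i/\operatorname{vol}K_i'\le16M^5$. Then (2.4) and (3.5) give

$$D_i\subseteq64dM^{-4}(K_i'-K_i')\subseteq\delta(K_i'-K_i'),\qquad K_i-K_i\subseteq M^{17}D_i.$$

Lemma 2.3 thus applies with $k=M^{19}$, and its sum is at most $16\mathcal E/\omega_i$. Hence

$$\big(\pi_{K_i}(g_i)-\pi_{K_i'}(g_i)\big)^2\le1024M^{47}\mathcal E .$$

The absolute differences add up to at most $2M\sqrt{512M^{-4}}\le\frac14$. So $\pi_{K(t)}(g_j)\ge\frac12$. By (2.5), (3.2), and (3.4), $\nu_j(S(t))\ge\omega_j\operatorname{vol}K(t)/(4M)\ge2p$. □

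**Lemma 3.2.** *Fix in advance sets $Y_j$ of grid points with $|Y_j|\le v_j$. With probability at least $1-e^{-M}$ both of the following hold.*

*(a) No list $\mathcal L_j$ produced by Algorithm 2 is contained in $Y_j$.*

*(b) Some phase $j$ produces $t_{j+1}\le t^*$ and has $v_j\ge M^{-5}\operatorname{vol}K(t^*)$.*

**Proof:** Let $\hat\nu_j(A)$ be the fraction of the $Q$ walks of phase $j$ that end at some $(j,z)$ with $z\in A$. The Vapnik-Chervonenkis inequality [8, Theorem 12.5] states that, over a class of sets with shatter coefficient $s(Q)$, the empirical measure of $Q$ independent samples deviates from the true one by more than $\epsilon$ with probability at most $8s(Q)e^{-Q\epsilon^2/32}$.

For the class of all slabs, all sets $S(t)$, and $Y_j$, we have $s(Q)\le(Q+1)^{2d+4}$. With $\epsilon=p/4$ the bound is below $e^{-M}/M$. We may therefore assume that $|\hat\nu_j-\nu_j|\le p/4$ on this class in every phase.

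By (3.4), $\nu_j(Y_j)\le p/2$. So $\hat\nu_j(Y_j)<p$, which proves (a).

Suppose that $0,\dots,j$ are regular. Lemma 3.1 with $t=t_j$ shows that phase $j$ does not stop. If $t_{j+1}\le t^*$, then (b) holds, because $\operatorname{vol}K(t^*)\le\operatorname{vol}K_j\le16M^4v_j$. Otherwise we show that $j+1$ is regular.

Since $\hat\nu_j(S_{j+1})\ge p$, (3.3) and (3.4) give $\omega_j\operatorname{vol}K_{j+1}\ge p/(2M)$. For $t^*<t<t_{j+1}$ we have $\hat\nu_j(S(t))<p$, so Lemma 3.1 gives $\omega_j\operatorname{vol}K(t)<8Mp$. Convexity of $\psi$ makes $\operatorname{vol}K(t)$ left-continuous for $t>t^*$. Hence $\omega_j\operatorname{vol}K_{j+1}\le8Mp$. Multiplying both bounds by $M^3$ gives the first part of (3.5).

For a unit vector $u$, let $\sigma=(u^TAu)^{1/2}\ge1$ be the support function of $E_{j+1}$. By (3.2),

$$\sigma^2\le1+9\operatorname{wid}_{K_{j+1}}(u)^2\le16\operatorname{wid}_{K_{j+1}}(u)^2.$$

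The slab $\Sigma=\{x:|u^T(x-a)|\le2\sigma\}$ contains at least three quarters of $\mathcal L_j$. By (3.3), (3.4), and (3.5),

$$p/2\le\nu_j(\Sigma)\le48d^{3/2}M^5p\,\sigma/\operatorname{wid}_{K_j}(u).$$

So $\operatorname{wid}_{K_{j+1}}(u)\le\operatorname{wid}_{K_j}(u)\le M^8\sigma$. This gives the second part of (3.5).

Finally, index $J$ cannot be regular. Otherwise the fat body $K_J$ would have volume at most $8M^{2-3J}\operatorname{vol}W<1$. □

**Theorem 3.3.** *Let the grid be uniform and $60\sqrt n\,h\le r\le R$. There is an algorithm that uses only the ordering of CF values, makes at most*

$$\big(n\ln(R/h)\big)^C\exp\big(Cn^2h^2/r^2\big)$$

*evaluations, and has the following property. For every convex $f$ and every $x^*$ with $\|x^*\|\le R$, with probability at least $1-e^{-n}$ it evaluates a grid point $z$ with $f(z)\le\max_{x^*+rB}f$.*

**Proof:** Scale so that $h=1$. Apply Lemma 3.2(b) with $d=n$, $\varphi=\psi=f$, $\eta=0$, $b=\lceil2R\rceil$, equality in (3.1), and the smallest admissible $M$. Here $J\le Cn\ln R$ and $\lambda^2\le2+128n^2/r^2$. □

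No smoothness or Lipschitz condition is involved. The theorem also applies to every strictly increasing function of a convex CF.

## 4. Grids with unequal spacings

Rescaling the coordinates in Theorem 3.3 resolves only a radius of order $n\|\Delta\|_\infty$. To do better we eliminate the coordinates in blocks, from the finest to the coarsest. Replacing a block by an approximate minimum would leave too large an error for the next block. We use instead a convex "soft" minimum that can be estimated much more accurately.

Let $f$ be convex and $G$-Lipschitz. Let $m$ be the smaller of $1+\lfloor\log_2n\rfloor$ and the number of distinct components of $\Delta$. Fix $\ell\ge\ell_0$, where

$$\ell_0^2=1+\ln\big(n\ln(3+R/\|\Delta\|_\infty)\big). \tag{4.1}$$

Let $\Theta\ge2$ be an absolute constant, chosen below. To coordinate $i$ assign the smallest number $H(i)$ of the form $\|\Delta\|_\infty\Theta^{-s}$, $s=0,1,\dots$, that is at least $\max(\Delta_i,\|\Delta\|_1/n)$. Some integer multiple of $\Delta_i$ lies in $[H(i),2H(i)]$. Pass to this subgrid and compress the coordinate so that its spacing is $H(i)$. This at most doubles the Lipschitz constant and preserves $\|x^*\|\le R$. Divide $f$ by $2G$.

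We now have a 1-Lipschitz CF and at most $m$ blocks of coordinates. For notation we assume exactly $m$. Block $j$ has $k_j$ coordinates of spacing $H_j$, where

$$H_{j+1}\ge\Theta H_j,\qquad \|\Delta\|_\infty/n\le H_j\le\|\Delta\|_\infty,\qquad \sum_jk_jH_j\le2\Theta\|\Delta\|_1. \tag{4.2}$$

Put $T_j=H_j/\ell$, $q_j=k_j+\lceil10^6\ell^2\rceil$, and $d_j=k_j+q_j$. Below, $z$ denotes block $j$ and $y$ denotes the blocks after it. The variable $w\in\mathbb R^{q_j}$ is auxiliary and serves to make the relevant sublevel sets fat. Starting from $F_0=f$, define

$$\psi_j(y;z,w)=F_{j-1}(y,z)+2(\|z\|-R)_++\|w\|,$$

$$V_j(y,t)=H_j^{-d_j}\operatorname{vol}\{(z,w):\psi_j(y;z,w)\le t\},\qquad F_j(y)=\inf_t\big(t-T_j\ln V_j(y,t)\big). \tag{4.3}$$

**Lemma 4.1.** *Each $F_j$ is finite, convex, and 1-Lipschitz. For fixed $y$, the function $\psi_j(y;\cdot)$ is 4-Lipschitz and attains a minimum $\mu$. The infimum in (4.3) is attained at some $t^\circ\in[\mu+q_jT_j,\ \mu+d_jT_j]$. The set $\{\psi_j(y;\cdot)\le t^\circ\}$ lies in the centred cube of half-side $R+d_jT_j$.*

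**Proof:** Assume that $F_{j-1}$ is convex and 1-Lipschitz. Then $\psi_j$ is convex, and is 4-Lipschitz in $(z,w)$. Projecting $z$ onto $RB$ and setting $w=0$ lowers $\psi_j$ by at least $(\|z\|-R)_++\|w\|$. So the minimum exists and $\psi_j\ge\mu+(\|z\|-R)_++\|w\|$.

Write $V(s)=V_j(y,\mu+s)$ for $s>0$. By convexity, $V(s)/s^{d_j}$ is nonincreasing. Integration over $w$ shows that $V(s)/s^{q_j}$ is a constant multiple of

$$\int\big(1-(\psi_j(y;z,0)-\mu)/s\big)_+^{q_j}\,dz,$$

which is nondecreasing in $s$. Hence the continuous function $s-T_j\ln V(s)$ is nonincreasing for $s\le q_jT_j$ and nondecreasing for $s\ge d_jT_j$. This locates $t^\circ$, and the inclusion in the cube follows.

By the Brunn-Minkowski inequality $\ln V_j$ is concave in $(y,t)$, so $F_j$ is convex. Finally, $V_j(y',t+\|y-y'\|)\ge V_j(y,t)$, so $F_j$ is 1-Lipschitz. □

Let $M=\lceil e^{C_1\ell^2}\rceil$, with a sufficiently large absolute constant $C_1$.

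**Algorithm 3.** Estimate $\hat F_j(y)$ at a grid point $y$.

1. If $j=0$, evaluate the CF and return its value.
2. Otherwise run Algorithm 2 on $H_j\mathbb Z^{d_j}$, in units of $H_j$, with $r=q_j/(8\ell)$, $b=\lceil(R+d_jT_j)/H_j\rceil$, and
$$\varphi(z,w)=\hat F_{j-1}(y,z)+2(\|z\|-R)_++\|w\|.$$
Make one independent recursive call for each new $z$, and store its result.
3. Return the minimum of $t_{i+1}-T_j\ln v_i$ over the completed phases $i$. Return 0 if there are none.

**Theorem 4.2.** *Let $\Delta$ be arbitrary, let $f$ be convex and $G$-Lipschitz, and let $\ell\ge\ell_0$. The call $\hat F_m$ makes at most $\exp(Cm\ell^2)$ evaluations and attains error*

$$CG\big(\|\Delta\|_1/\ell+\ell\,\|\Delta\|_\infty\big).$$

**Proof:** Fix $j$ and $y$, and omit the index $j$ from $H,T,q,d$. Since $q\le d\le2q$ and $q\ge10^6\ell^2$, we have $r\ge60\sqrt d$ and $64\ell\le\lambda\le129\ell$. By (4.1) and (4.2), $J\le e^{C\ell^2}$. So $M$ is admissible once $C_1$ is large enough, independently of $\Theta$.

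Suppose first that $\hat F_{j-1}(y,\cdot)$ is a fixed function within $\eta=512\ell^2T$ of $F_{j-1}(y,\cdot)$. On the ball of radius $rH=qT/8$ about a minimizer, $\psi_j\le\mu+qT/2$. Also $2\eta d/\lambda^2\le qT/2$. Hence (3.1) holds with $t^*=t^\circ+\eta$. By Lemma 4.1, the ball and the whole set $\{\psi_j\le t^\circ\}$ lie in the cube used by Algorithm 2. Lemma 3.2(b) gives a phase $i^*$ with

$$t_{i^*+1}-T\ln v_{i^*}\le F_j(y)+\eta+5T\ln M. \tag{4.4}$$

Let $\chi$ be any convex 4-Lipschitz function of $(z,w)$ such that, for some number $F$ and all $t$, its sublevel set $\{\chi\le t\}$ is compact with volume at most $H^de^{(t-F)/T}$. By Lemma 2.1, the number of grid points in this set is at most

$$e^{(t-F)/T}\,\mathbb Ee^{4\ell\zeta}\le2e^{4\ell^2}e^{(t-F)/T}\le Me^{(t-F)/T}.$$

Apply Lemma 3.2(a) to the grid points with $\chi\le F+T\ln(v_i/M)$. It shows that every list $\mathcal L_i$ contains a point with

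$$\chi>F+T\ln v_i-T\ln M. \tag{4.5}$$

We use this twice. First take $\chi=\psi_j(y;\cdot)$ and $F=F_j(y)$. Together with (4.4) we get

$$|\hat F_j(y)-F_j(y)|\le\eta+5T\ln M\le C_2\ell^2T_j, \tag{4.6}$$

where $C_2\ge2$ is absolute. Choose $\Theta=C_2$. Then (4.6) provides the accuracy required by block $j+1$.

Next let a bar denote the midpoint between a vector and the corresponding components of $x^*$. Put $\Gamma_j(y)=F_j(y)-F_j(\bar y)$. Take

$$\chi(z,w)=\psi_j(\bar y;\bar z,w/2),\qquad F=F_j(\bar y)-dT\ln2.$$

The term $(\|z\|-R)_+$ does not increase when $z$ is replaced by $\bar z$. Therefore $\Gamma_{j-1}(y,z)\le\psi_j(y;z,w)-\chi(z,w)$. At the point of $\mathcal L_{i^*}$ provided by (4.5), we also have $\psi_j\le t_{i^*+1}+\eta$. With (4.4) this gives

$$\Gamma_{j-1}(y,z)\le\Gamma_j(y)+dT+2\eta+6T\ln M\le\Gamma_j(y)+C(k_j+\ell^2)T_j. \tag{4.7}$$

We now account for the randomness of the recursive calls. Call a run of $\hat F_j(y)$ *good* if it satisfies (4.6) and evaluates the CF at a point $x$ with

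$$\Gamma_0(x)\le\Gamma_j(y)+C\sum_{i\le j}(k_i+\ell^2)T_i.$$

Runs with $j=0$ are exact and count as good. Let $\epsilon_j$ be the supremum over $y$ of the probability that a run is not good.

Imagine all possible recursive calls drawn in advance, with the result of each bad call replaced by the exact value. The preceding analysis applies to this fixed function and fails with probability at most $2e^{-M}$. The real run agrees with the imagined one unless it meets a bad call. Each new call is bad with conditional probability at most $\epsilon_{j-1}$. By (4.7),

$$\epsilon_j\le2e^{-M}+M^{70}\epsilon_{j-1}.$$

Since $m\le\ln M$, we get $\epsilon_m\le2mM^{70m}e^{-M}<\frac13$. The number of evaluations is at most $M^{70m}$.

The function $F_m$ has no variables, so $\Gamma_m=0$. By convexity, $\Gamma_0(x)\ge\frac12(f(x)-f(x^*))$. A good run thus finds a point with error at most $C\sum_j(k_j+\ell^2)H_j/\ell$. Apply (4.2) and undo the scaling. □

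## 5. Lower bounds

Secants between grid points determine a gradient only up to a vector of the size of a grid cell. We tilt the gradients by such a vector in a hidden direction. This makes room for a distant, much lower minimum while leaving almost all grid values unchanged. The conjugate construction below is the one used for smooth convex interpolation in [20].

For $\rho>0$ let

$$H(x)=\max_{\|s\|\le\rho}\big(s^Tx-\tfrac12\|s\|^2\big)\ge0 .$$

Its gradient $y(x)$ is the projection of $x$ onto $\rho B$.

**Lemma 5.1.** *Let $\rho\ge4\|\Delta\|$. For each $\sigma\in\{-1,1\}^n$ there is a convex $\rho$-Lipschitz function $f_\sigma$ with 4-Lipschitz gradient and the following properties.*

*(a) Its minimum is $-\rho^2/256$, attained at $x_\sigma=\rho^2\sigma/(16\|\Delta\|_1)$.*

*(b) $f_\sigma(z)=H(z)$ at every grid point $z$ with $\sigma^Ty(z)\le\|\Delta\|_1/16$.*

**Proof:** Let $v_i=\sigma_i\Delta_i/4$. Then $\|v\|\le\rho/16$ and $v^Tx_\sigma=\rho^2/64$. Every grid vector $w$ satisfies $|v^Tw|\le\|w\|^2/4$, because its nonzero components have $|w_i|\ge\Delta_i$.

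For a grid point $z$ write $y=y(z)$, and put

$$\theta=\min\big(1,(2-4\|y\|/\rho)_+\big),\qquad g_z=y-\theta v.$$

Then $\|g_z\|\le\rho$ and $\|g_z-g_{z'}\|\le\frac54\|y(z)-y(z')\|$. We claim that all grid points $z,z'$ satisfy

$$H(z')\ge H(z)+g_z^T(z'-z)+\tfrac18\|g_z-g_{z'}\|^2. \tag{5.1}$$

Put $w=z'-z$ and $\beta=H(z')-H(z)-y^Tw$. Since $H$ is convex with 1-Lipschitz gradient, $\beta\ge\frac12\|y(z)-y(z')\|^2$. If $\theta>0$, then $y=z$ and $\|z\|<\rho/2$, so

$$\beta\ge\max_{\|s\|\le\rho/2}\big(s^Tw-\tfrac12\|s\|^2\big)\ge\min\big(\tfrac12\|w\|^2,\ \tfrac14\rho\|w\|\big)\ge2|v^Tw|.$$

In all cases $\beta+\theta v^Tw\ge\beta/2\ge\frac4{25}\|g_z-g_{z'}\|^2$, which proves (5.1).

For $\|s\|\le\rho$ let $\Phi(s)$ be the larger of

$$\sup_{z\in\mathcal G(\Delta)}\big(s^Tz-H(z)+\tfrac18\|s-g_z\|^2\big)\qquad\text{and}\qquad s^Tx_\sigma+\frac{\rho^2}{256}+\tfrac18\|s\|^2 .$$

This function is finite, lower semicontinuous, and $\frac14$-strongly convex. Its conjugate

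$$f_\sigma(x)=\max_{\|s\|\le\rho}\big(s^Tx-\Phi(s)\big)$$

is therefore convex and $\rho$-Lipschitz, with 4-Lipschitz gradient. By construction, $f_\sigma\le H$ on the grid and $f_\sigma(x_\sigma)\le-\rho^2/256$.

Since $H(z)\ge\frac12\|y\|^2$, we have $\frac18\|g_z\|^2-H(z)\le\frac14\|v\|^2\le\rho^2/256$. Thus $f_\sigma\ge-\Phi(0)=-\rho^2/256$, proving (a).

By (5.1), at $s=g_z$ the supremum in $\Phi$ equals

$$g_z^Tz-H(z)=\tfrac12\|g_z\|^2-\tfrac12\theta^2\|v\|^2.$$

We have $f_\sigma(z)=H(z)$ as soon as the other term of $\Phi(g_z)$ is no larger, that is, when

$$y^Tx_\sigma+\frac{\rho^2}{256}+\tfrac12\theta^2\|v\|^2\le\tfrac38\|g_z\|^2+\frac{\theta\rho^2}{64}.$$

Under the condition in (b), the left side is at most $20\rho^2/2048$. If $\theta=1$, the right side is at least $32\rho^2/2048$. If $\theta<1$, then $\|g_z\|\ge3\rho/16$, and it is at least $27\rho^2/2048$. □

**Theorem 5.2.** *Let $N\ge3$, $R\ge\sqrt n\|\Delta\|_1$, and $r_N=\|\Delta\|+\|\Delta\|_1/\sqrt{\ln N}$. For randomized algorithms that receive exact CF values:*

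*(a) $\varepsilon(N)\ge cGr_N$ for convex $G$-Lipschitz CFs.*

*(b) $\varepsilon(N)\ge cLr_N^2$ for convex CFs with $L$-Lipschitz gradient.*

*(c) On a uniform grid, $\varepsilon(N)\ge cLnh^2\min(\kappa,n/\ln N)$ for CFs that have $L$-Lipschitz gradient and are $(L/\kappa)$-strongly convex.*

**Proof:** Let $\rho_N=\|\Delta\|_1/\sqrt{512\ln(3N)}$, and suppose that $4\|\Delta\|\le\rho\le\rho_N$. Then $\|x_\sigma\|\le R$.

Fix the random choices of the algorithm and answer its queries with $H$. This determines at most $N$ grid points. For uniformly random $\sigma$, Hoeffding's inequality shows that each of them violates the condition in Lemma 5.1(b) with probability at most

$$\exp\big(-\|\Delta\|_1^2/(512\rho^2)\big)\le1/(3N).$$

If none violates it, the run on $f_\sigma$ is identical and sees only nonnegative values. By averaging, there is a $\sigma$ for which the algorithm finds a negative value with probability at most $\frac13$. Taking $\rho=\rho_N$ and the CFs $(G/\rho)f_\sigma$ and $(L/4)f_\sigma$ proves (a) and (b) when $\rho_N\ge4\|\Delta\|$.

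If $\rho_N<4\|\Delta\|$, then $r_N\le C\|\Delta\|$. Use the CFs $G\|x-\Delta/2\|$ and $\frac L2\|x-\Delta/2\|^2$. Their minimizer is at distance $\|\Delta\|/2$ from the grid.

For (c) let $\rho^2=\min(\rho_N^2,(\kappa-1)nh^2/4)$. If $\rho^2<16nh^2$, then $\min(\kappa,n/\ln N)\le C$ and the same quadratic suffices. Otherwise put $\mu=4/(\kappa-1)\le1$ and add $\frac\mu2\|x\|^2$ to both $H$ and $f_\sigma$. The new CF has condition number at most $\kappa$, and its minimizer has norm at most $\|x_\sigma\|$. Its value at $x_\sigma$ is

$$-\frac{\rho^2}{256}+\frac{\mu\rho^4}{512nh^2}\le-\frac{\rho^2}{512}.$$

Repeat the argument and multiply the CF by $L/(4+\mu)$. □

**Corollary 5.3.** *On a uniform grid with $R\ge n^{3/2}h$ and $(n\ln(R/h))^C\le N\le e^n$, the values of $\varepsilon(N)$ are those in Table 1. The upper bounds use only the ordering of CF values.*

**Proof:** The lower bounds are in Theorem 5.2. Let $r=C_3nh/\sqrt{\ln N}$ with $C_3\ge60$. If $r>R$, the origin lies within $r$ of $x^*$. Otherwise, for large $C_3$, both factors in the cost of Theorem 3.3 are at most $\sqrt N$. The error is at most $Gr$ or $Lr^2/2$.

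It remains to attain $CL\kappa nh^2$ when $\kappa\le n$. Starting from the origin, repeatedly move from $z$ to the best of $z$ and the points $z\pm2^she^i$, where $e^i$ are the coordinate vectors and $0\le s\le\log_2(R/h)$.

Suppose that the error $\epsilon$ at $z$ exceeds $L\kappa nh^2/2$. Smoothness and strong convexity give $2L\epsilon/\kappa\le\|\nabla f(z)\|^2\le2L\epsilon\le L^2R^2$. The largest absolute partial derivative $\gamma$ thus lies in $[Lh,LR]$. Some available step has length in $(\gamma/(2L),\gamma/L]$, and it lowers $f$ by at least

$$\frac{3\gamma^2}{8L}\ge\frac{3\epsilon}{4n\kappa}.$$

So $Cn\kappa\ln(R/h)$ iterations suffice, and they fit in the budget. □

**Corollary 5.4.** *Let $\Delta$ be arbitrary, let $R\ge\sqrt n\|\Delta\|_1$, and consider convex $G$-Lipschitz CFs. For $N=\lceil\exp(Cm\ell_0^2)\rceil$,*

$$\frac{cG\|\Delta\|_1}{\ell_0\sqrt m}\le\varepsilon(N)\le C\ell_0\,G\|\Delta\|_1 .$$

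*Whenever $Cm\ell_0^2\le\ln N\le m\|\Delta\|_1/\|\Delta\|_\infty$,*

$$\frac{cG\|\Delta\|_1}{\sqrt{\ln N}}\le\varepsilon(N)\le\frac{C\sqrt m\,G\|\Delta\|_1}{\sqrt{\ln N}} .$$

**Proof:** Combine Theorem 5.2(a) with Theorem 4.2, first for $\ell=\ell_0$ and then for $\ell^2=\ln N/(Cm)$. In the second case $\ell\|\Delta\|_\infty\le\|\Delta\|_1/\ell$. □

For example, let $\Delta_i=h/i$ and let $R/h\ge\sqrt n(1+\ln n)$ be polynomial in $n$. A quasi-polynomial budget then attains error $Gh$ times a power of $\ln n$, although $n^{1/2}\|\Delta\|$ is of order $\sqrt n\,h$.

The obstruction disappears if subgradients are available on the grid. Run the ellipsoid method, and at each centre $x$ query the nearest grid point $z$. If $f(z)>\max_{x^*+\|\Delta\|B}f$, the subgradient at $z$ defines a cut through $x$ that retains $x^*+\frac12\|\Delta\|B$. Hence $Cn^2\ln(2+R/\|\Delta\|)$ queries attain error $G\|\Delta\|$. On a uniform grid with $R\ge n^{3/2}h$, Theorem 5.2 shows that this error requires $e^{\Omega(n)}$ CF values.

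## 6. Conclusion

On a uniform grid, and for convex CFs with a sufficiently large search region, polynomially many evaluations resolve the length $nh$ up to a logarithmic factor, and no less. This is the length below which the algorithm of [6] refines its grid. Exact values improve the worst-case error by at most a constant factor over their ordering, whereas gradients can save exponentially many evaluations. For Lipschitz CFs on general grids, the corresponding length is the sum of the spacings, up to logarithmic factors and with a quasi-polynomial budget.

The algorithms establish what is attainable and are not meant for implementation. Their exponents are very large and have not been optimized. For unequal spacings, it remains open whether a polynomial budget always suffices and whether ordering alone is enough.
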